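# Concave Relaxation Fails for an Explicit Submodular Function under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for maximizing Sums of Concave over Modular functions (SCMs) use a concave extension that is read off from the description of the objective. We ask whether every efficiently computable monotone submodular function has a comparable extension, even if unlimited time may be spent finding it. Assuming indistinguishability obfuscation, non-interactive witness-indistinguishable proofs and injective commitments, the answer is no. We construct one polynomial-time family of monotone submodular functions for which every concave relaxation evaluated by polynomial-size circuits has integrality gap $n^{\Omega(1)}$ on some partition matroid with two blocks. The relaxation may depend arbitrarily on the function, but not on the constraint.

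We also determine how much concavity can be retained. Call a relaxation $\kappa$-concave if it satisfies Jensen's inequality up to a factor $\kappa$. The lower bound holds for every fixed $\kappa$ above $\min_{z>0}\Gamma(z)=0.8856\ldots$. For every fixed $\kappa$ below this value, every monotone submodular function has a $\kappa$-concave extension with constant gap that can be evaluated by sampling. Without any assumption, the lower bound holds for non-explicit functions against circuits of size $2^{n^{\Omega(1)}}$ with value-oracle gates.

## 1 Introduction

Submodular functions model diminishing returns in data summarization, sensor placement and influence maximization. Minimizing them is a convex problem, through the Lovász extension (Lovász, 1983). Monotone maximization admits a $(1-1/e)$-approximation under cardinality and matroid constraints (Nemhauser et al., 1978; Calinescu et al., 2011). However, the general continuous method uses the multilinear extension, which is not concave.

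A long line of work regains concavity by looking inside the objective. It covers coverage functions (Ageev & Sviridenko, 2004; Karimi et al., 2017), sums of matroid rank functions (Calinescu et al., 2007) and deep submodular functions (Bai et al., 2018). Recently, Lv et al. (2026) applied accelerated gradient ascent to the concave extension of an SCM, and Fahrbach et al. (2026) gave accelerated algorithms for concave coverage. Each of these methods starts from a concave function that is cheap to evaluate and whose fractional solutions can be rounded with little loss. One may hope that a rich enough network architecture would supply such a function for every efficiently computable objective.

Three kinds of negative results bear on this hope.

- The concave closure has constant gap but is NP-hard to evaluate (Calinescu et al., 2007; see also Dughmi, 2009; Iyer & Bilmes, 2015). This leaves room for looser relaxations.
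- Some matroid rank functions have no short approximate description (Balcan & Harvey, 2011). That counting argument does not apply to objectives that themselves have short descriptions, or to relaxations that may call the objective.
- Lower bounds for truthful mechanisms (Dughmi & Vondrák, 2011; Dobzinski & Vondrák, 2012b) exclude general convex rounding schemes in the sense of Dughmi et al. (2011). These are relaxations of the form $\mathbb E[f(r(\mathbf x))]$, where the rounding map $r$ does not depend on $f$.

None of these excludes an arbitrary concave function tailored to one efficiently computable objective.

In this work, we exclude it under cryptographic assumptions. We exhibit a single polynomial-time family whose concave relaxations all have polynomial gap or superpolynomial circuit size. The statement is about existence, so it holds for any architecture, training procedure or amount of preprocessing. We then locate the point at which the obstruction appears. The multilinear extension is concave up to the factor $1-1/e\approx0.632$. At the price of a constant gap, this factor can be raised to any value below

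$$\kappa^*=\min_{z>0}\Gamma(z)=0.8856\ldots,$$

and to no value above it. Table 1 summarizes the results.

**Table 1:** Relaxations for general monotone submodular functions.

| Relaxation | Concavity $\kappa$ | Evaluation | Integrality gap |
|---|---|---|---|
| Concave closure (Calinescu et al., 2007) | $1$ | NP-hard | $\le e/(e-1)$ |
| Ellipsoidal (Goemans et al., 2009) | $1$ | polynomial time | $O(\sqrt n\log n)$ |
| Multilinear (Calinescu et al., 2011) | $1-1/e$ | sampling | $1$ |
| **Theorem 3** | any fixed $\kappa<\kappa^*$ | sampling | $O(1)$ |
| **Theorem 1** (explicit $f$, Assumption 1) | any fixed $\kappa>\kappa^*$ | any polynomial-size circuit | $n^{\Omega(1)}$ |
| **Theorem 2** (non-explicit $f$, unconditional) | any fixed $\kappa>\kappa^*$ | any oracle circuit of size $2^{n^{\gamma}}$ | $n^{\Omega(1)}$ |

## 2 Background and Problem Setup

Throughout, $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is monotone and submodular, with $|\mathcal N|=n$ and $f(\emptyset)=0$. For a non-negative vector, $|\mathbf x|$ is the sum of its coordinates and $\mathbf x(A)$ is the sum over $A$.

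The multilinear extension $F_m(\mathbf x)$ is the expected value of $f$ on a random set that contains each $i$ independently with probability $x_i$. Its partial derivatives are non-negative and non-increasing. By pipage rounding, each point $\mathbf x$ of a matroid polytope yields an independent set of value at least $F_m(\mathbf x)$ (Calinescu et al., 2011).

**Definition 1 (Relaxation).** A function $H:[0,1]^n\to\mathbb R_{\ge0}$ is a *relaxation* of $f$ if $H(\mathbf 1_S)\ge f(S)$ for all $S$. It is an *extension* if equality always holds. Its *integrality gap* is at most $\alpha$ if, for every $A\subseteq\mathcal N$ and every integer $k\ge0$,

$$\max\{H(\mathbf x):\operatorname{supp}\mathbf x\subseteq A,\ |\mathbf x|\le k\}\le\alpha\max\{f(S):S\subseteq A,\ |S|\le k\}.$$

These constraints are partition matroids with two blocks, of capacities $k$ and $0$. As with the concave extension of an SCM, one function $H$ serves all constraints.

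**Definition 2 (Approximate concavity).** For $\kappa\in(0,1]$, the function $H$ is *$\kappa$-concave* if $H(\mathbb E X)\ge\kappa\,\mathbb E H(X)$ for every finitely supported random point $X$ of $[0,1]^n$. Equivalently, $\kappa F\le H\le F$ for some concave $F$.

**Definition 3 (Evaluation).** A Boolean circuit *$\delta$-evaluates* $H$ if it outputs a rational number in $[(1-\delta)H(\mathbf x),(1+\delta)H(\mathbf x)]$ whenever the coordinates of $\mathbf x$ are multiples of $2^{-n}$. An *$f$-oracle circuit* may also contain gates that return $f(S)$.

A bounded-error randomized polynomial-time evaluator gives a polynomial-size circuit: take the median of $O(n^2)$ runs and fix the coins.

Some hardness assumption is needed for explicit functions. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the ellipsoid method gives polynomial-size circuits for the concave closure of every polynomial-time $f$, because separation for the dual program is an NP search problem. Below, *indistinguishable* means that every polynomial-size circuit has advantage negligible in the security parameter $W$.

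**Assumption 1.** The following polynomial-time primitives exist.

1. *Indistinguishability obfuscation.* The obfuscation of a circuit always computes the same function. Obfuscations of two equivalent circuits of equal size are indistinguishable.
2. *Non-interactive witness-indistinguishable proofs for NP.* There is no setup, and the verifier is deterministic. It accepts all honest proofs and no proof of a false statement. Proofs of one statement made from two witnesses are indistinguishable.
3. *Injective commitments.* There is an injective map $\mathrm{Com}$ on $\{0,1\}\times\{0,1\}^W$ such that $\mathrm{Com}(0;r)$ and $\mathrm{Com}(1;r)$ are indistinguishable for uniform $r$.

For constructions from well-studied assumptions, see Jain et al. (2021) for the first primitive and Groth et al. (2012) for the second. The third follows from injective one-way functions (Goldreich & Levin, 1989).

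## 3 Concave Relaxation beyond SCMs

**Lower Bounds.** Our main result concerns one fixed family of objectives.

**Theorem 1.** *Under Assumption 1, there is a polynomial-time computable family $(f_n)$ of monotone submodular functions with the following property. For every $\kappa\in(\kappa^*,1]$ there are $\gamma,\delta>0$ such that, for every $c$ and all large $n$, every $\kappa$-concave relaxation of $f_n$ that is $\delta$-evaluated by a circuit of size $n^c$ has integrality gap greater than $n^\gamma$.*

The analyses of Bai et al. (2018) and Lv et al. (2026) place $F_m$ between two multiples of a concave function. For our family, this step is impossible.

**Corollary 1.** *Under Assumption 1, there are $\gamma,\delta>0$ such that, for every $c$ and all large $n$, no concave function $F$ that is $\delta$-evaluated by a circuit of size $n^c$ satisfies $n^{-\gamma}F\le F_m\le F$, where $F_m$ is the multilinear extension of $f_n$.*

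*Proof.* The second inequality makes $F$ a relaxation. The first, with pipage rounding, bounds its gap by $n^\gamma$. Apply Theorem 1 with $\kappa=1$. □

If explicitness is replaced by oracle access, no assumption is needed. The circuit is still chosen with full knowledge of $f$.

**Theorem 2.** *For every $\kappa\in(\kappa^*,1]$ there are $\gamma,\delta>0$ such that, for all large $n$, some monotone submodular $f$ on $n$ elements has the following property. Every $\kappa$-concave relaxation of $f$ that is $\delta$-evaluated by an $f$-oracle circuit of size at most $2^{n^\gamma}$ has integrality gap greater than $n^\gamma$.*

The proofs, in Appendices A and B, have three components.

**Amplification.** We build *simple* gadgets, each based on one set, whose optimum decays by a factor close to $\kappa^*$ per level. We also build *split* gadgets, each based on a set $A$ divided into $M$ blocks. Seen from the uniform point on $A$, a split gadget looks like a simple gadget of level $t$. Seen from the uniform point on one block, it looks like a simple gadget of level $t-1$. The first point is the average of the $M$ others. An efficient $\kappa$-concave relaxation can therefore decay only by about $\kappa$ per level.

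Hiding a partition is the symmetry gap method (Mirrokni et al., 2008; Vondrák, 2013), and iterating it over many levels is due to Dughmi & Vondrák (2011). They pass between levels using truthfulness. We instead hide the set $A$ from an observer who knows one of its blocks.

**Certified Obfuscation.** We encode the hidden structure by a list-decodable code, following Dobzinski & Vondrák (2012a), and obfuscate the resulting program. The three-copy majority technique of Badrinarayanan et al. (2016) lets us certify that a program computes a gadget without revealing which one.

**Embedding.** We place all certified programs in one function, each on a subset of the ground set that spells out the program. The embedding adapts the nearly disjoint set systems of Balcan & Harvey (2011). It carries arbitrary submodular pieces and can be evaluated in polynomial time. The function contains no secret that preprocessing could recover, since the obfuscated program arrives with the query point.

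**A Matching Extension.** The upper bound rests on an exact Jensen inequality with a random change of scale.

**Lemma 1.** *Let $G:\mathbb R^n_{\ge0}\to\mathbb R$ be bounded, continuous and concave along every non-negative direction. Let $X$ be a finitely supported random point of $\mathbb R_{\ge0}^n$. Let $V$ be independent of $X$, with density $ve^{-v}$ on $(0,\infty)$. Then*

$$G(\mathbb E X)\ge\mathbb E\,G(X/V).$$

Since $\mathbb E\min\{1,1/V\}=1-1/e$, Lemma 1 recovers the classical bound of Calinescu et al. (2007). For a function that grows like the $p$-th power of the scale, the loss is instead $\mathbb EV^{-p}=\Gamma(2-p)$. We impose such growth by averaging over scales, a device also used in non-oblivious local search (Filmus & Ward, 2014).

**Theorem 3.** *For every $\kappa\in(0,\kappa^*)$ there are $T=\exp(O(1/(\kappa^*-\kappa)))$ and a distribution $\mu$ on $[1,T]$ such that, for every monotone submodular $f$,*

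$$H(\mathbf x)=\mathbb E_{t\sim\mu}\,F_m(t\mathbf x\wedge\mathbf 1)$$

*is a $\kappa$-concave extension with $F_m\le H\le TF_m$. In particular, its integrality gap is at most $T$ on every matroid. It can be estimated to relative error $\delta$, with probability at least $2/3$, from $O(Tn^2/\delta^2)$ value queries.*

Here $\wedge$ is the coordinatewise minimum. We have not optimized the exponent $\gamma$ in the lower bounds, and we do not settle the case $\kappa=\kappa^*$.

## References

- A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
- S. Badrinarayanan, V. Goyal, A. Jain and A. Sahai. Verifiable functional encryption. *ASIACRYPT*, 2016.
- W. Bai, W. Noble and J. Bilmes. Submodular maximization via gradient ascent: the case of deep submodular functions. *NeurIPS*, 2018.
- M.-F. Balcan and N. Harvey. Learning submodular functions. *STOC*, 2011.
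- G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007. Journal version: *SIAM J. Comput.*, 2011.
- S. Dobzinski and J. Vondrák. From query complexity to computational complexity. *STOC*, 2012a.
- S. Dobzinski and J. Vondrák. The computational complexity of truthfulness in combinatorial auctions. *EC*, 2012b.
- S. Dughmi. Submodular functions: extensions, distributions, and algorithms. A survey. arXiv:0912.0322, 2009.
- S. Dughmi, T. Roughgarden and Q. Yan. From convex optimization to randomized mechanisms. *STOC*, 2011.
- S. Dughmi and J. Vondrák. Limitations of randomized mechanisms for combinatorial auctions. *FOCS*, 2011.
- M. Fahrbach, M. Liaee and M. Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900, 2026.
- Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
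- M. Goemans, N. Harvey, S. Iwata and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.
- O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- J. Groth, R. Ostrovsky and A. Sahai. New techniques for noninteractive zero-knowledge. *J. ACM*, 2012.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.
- R. Iyer and J. Bilmes. Polyhedral aspects of submodularity, convexity and concavity. arXiv:1506.07329, 2015.
- A. Jain, H. Lin and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- Y. Lv, G. Wang, D. Xu and R. Yang. Efficient submodular maximization for sums of concave over modular functions. 2026.
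- V. Mirrokni, M. Schapira and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*, 2008.
- G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
- D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.
- J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

## Appendix A: Proof of Theorem 1

We use three standard results.

- **Convolution** (Lovász, 1983). If $\psi$ is monotone and submodular with $\psi(\emptyset)=0$, then so is $S\mapsto\min_{S'\subseteq S}\{\psi(S')+|S\setminus S'|\}$, and its marginals are at most $1$. Taking the minimum with a non-negative constant preserves these properties.
- **Minimization** (Grötschel et al., 1988). A rational-valued submodular function can be minimized in oracle-polynomial time.
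- **List decoding** (Guruswami & Sudan, 1999). Given $m$ distinct points of $\mathbb F^2$ and $d\ge1$, all polynomials of degree at most $d$ that pass through more than $\sqrt{dm}$ of them can be listed in time polynomial in $m$ and $|\mathbb F|$.

Let $\nu=0.4616\ldots$ satisfy $\Gamma(1+\nu)=\kappa^*$. Let $W$ be a large power of two, and put

$$k=W^{92},\qquad N=kW^7,\qquad\Delta=k/W^4,\qquad D_t=2^tk/W^2 .$$

The parameter $R$ is a fixed power of $W$, chosen later, so $R\le2^W$ for large $W$. The letter $M$ denotes a power of two with $8\le M\le W$. A *level* is an integer $t\ge0$ with $M^t\le W$.

A *profile* is a vector $s\in[0,1]^N$ whose entries are multiples of $2^{-W}$. The profile of a set $S\subseteq[N]\times[R]$ is given by $s_i=|S\cap(\{i\}\times[R])|/R$. A function $g$ of profiles is *admissible* if the set function $S\mapsto R\,g(s)$ is monotone and submodular, vanishes at $\emptyset$, and has marginals at most $1$.

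### Gadgets

**Lemma 2.** *There are a symmetric function $\Psi:\mathbb R^M_{\ge0}\to[0,1]$, computable in polynomial time on rational inputs, and a random variable $Z\ge1/M$ with $\mathbb EZ^\nu\le\rho_M:=\kappa^*+M^{-\nu}$, such that:*

1. *for $h\ge0$, the increment $\Psi(b+h\mathbf e_j)-\Psi(b)$ lies in $[0,h]$ and is non-increasing in $b$;*
2. *$\Psi(a\mathbf e_j)=\min\{a,1\}$;*
3. *$\Psi(b)=\mathbb E\min\{|b|,Z\}$ whenever $\min_jb_j\ge|b|/M-1/M^2$.*

*Proof.* Put $\varepsilon=1/M$. If $|b|\le\varepsilon$, let $\theta=0$. Otherwise let $\theta$ be the unique solution of $\sum_j(b_j-\theta)_+=\varepsilon$. Set $y_j=\min\{b_j,\theta\}$. Both $\theta$ and $y$ are continuous and non-decreasing in $b$. Define

$$\Psi(b)=\min\{|b|,\varepsilon\}+(1-\varepsilon)\Big(1-\prod_j\Big(1-\frac{y_j}{1-\varepsilon}\Big)_+\Big).$$

We claim that the right partial derivatives are

$$\partial_j^+\Psi(b)=\mathbb 1[\theta<1-\varepsilon]\prod_{i\ne j}\Big(1-\frac{y_i}{1-\varepsilon}\Big).\tag{1}$$

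For $|b|<\varepsilon$, both sides equal $1$. For $\theta\ge1-\varepsilon$, we have $\max_iy_i=\theta$, so $\Psi=1$ at $b$ and at every larger point. Two cases remain.

- If $b_j<\theta$, a small increase of $b_j$ raises only $y_j$, which gives (1).
- If $b_j\ge\theta$, a small increase of $b_j$ is shared equally among the $y_i$ with $b_i>\theta$ or $i=j$. All these coordinates equal $\theta$, so (1) follows by symmetry.

The right side of (1) lies in $[0,1]$ and is non-increasing in $b$. Integrating it proves part 1. For $b=a\mathbf e_j$ we have $y=(a-\varepsilon)_+\mathbf e_j$, which gives part 2.

Under the hypothesis of part 3, every $y_j$ equals $(|b|-\varepsilon)_+/M$. Then $\Psi(b)$ is a function of $a=|b|$ that vanishes at $0$ and has derivative

$$\Big(1-\frac{(a-\varepsilon)_+}{M-1}\Big)_+^{M-1}\le e^{-(a-\varepsilon)_+}.$$

Define $Z$ by letting the left side be $\Pr[Z>a]$. This proves part 3. It also shows that $Z$ is stochastically dominated by $\varepsilon$ plus a standard exponential variable. Hence $\mathbb EZ^\nu\le\varepsilon^\nu+\Gamma(1+\nu)$. □

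Let $\Lambda=\{1/R,2/R,\ldots,N\}$ and $\phi_0(a)=\frac12\min\{a,k\}$. Suppose that $\phi_{t-1}(a)=\sum_{z\in\Lambda}w_z\min\{a,z\}$ with $w_z\ge0$. Define

$$\Psi_t(b)=\sum_{z\in\Lambda}w_z\,z\,\Psi(b/z).$$

Let $\phi_t$ agree on $\Lambda\cup\{0\}$ with

$$\sum_zw_z\,\mathbb E\min\{a,zZ\}=\mathbb E\big[Z\phi_{t-1}(a/Z)\big].\tag{2}$$

Make it linear between these points and constant beyond $N$. It is concave and non-decreasing, so it again has the assumed form. The grid values of $\phi_t$ are obtained from those of $\phi_{t-1}$ by a fixed rational matrix that is computable in polynomial time. Thus $\phi_t$ and $\Psi_t$ are computable in polynomial time.

By induction on $t$,

$$\phi_t(a)=a/2\quad\text{for }a\le k/M^t,\qquad\phi_t(a)\le\tfrac12\rho_M^t\,k^\nu a^{1-\nu}\quad\text{for all }a\ge0.\tag{3}$$

The first statement uses $Z\ge1/M$. The second follows from (2) on the grid, and extends to all $a$ because its right side is concave and increasing.

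By (3), the weights of $\phi_{t-1}$ sum to $1/2$ and vanish for $z<k/M^{t-1}$. Hence $\Psi_t$ is $\frac12$-Lipschitz in each coordinate. Also, $\Psi_t(a\mathbf e_j)=\phi_{t-1}(a)$.

A **simple gadget** consists of $M$, a level $t$ and a set $A\subseteq[N]$ of size $kM^t$. With $a=s(A)$, its value is

$$g_{t,A}(s)=\min\{k,\ |s|,\ D_t+\phi_t(a)+|s|-a\}.$$

A **split gadget** consists of $M$, a level $t\ge1$ and an unordered partition $\mathcal B=\{B_1,\ldots,B_M\}$ of such a set $A$ into equal blocks. With $b_j=s(B_j)$, its value is

$$g_{t,\mathcal B}(s)=\min\Big\{k,\ |s|,\ \min_j\big[D_{t-1}+\phi_{t-1}(b_j)+|s|-b_j\big],\ D_t+\Psi_t(b)+|s|-a\Big\}.\tag{4}$$

We call $s$ *balanced* if $|b_j-a/M|\le\Delta$ for all $j$.

**Lemma 3.** *All gadgets are admissible. If $s$ is the profile of a set, then:*

1. *$g_{t,\mathcal B}(s)=g_{t,A}(s)$ when $s$ is balanced;*
2. *$g_{t,\mathcal B}(s)=g_{t-1,B_j}(s)$ when $a-b_j\le2\Delta$.*

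*Proof.* A simple gadget is a truncation of $(|s|-a)+\min\{a,D_t+\phi_t(a)\}$. This is a modular function plus a non-decreasing, 1-Lipschitz concave function of $a$, so the gadget is admissible.

For a split gadget, write $D=D_{t-1}$. By Lemma 2, the function

$$\psi(S)=R\big(D\min\{2,|\{j:b_j>0\}|\}+\Psi_t(b)+|s|-a\big)$$

is monotone and submodular. Consider its convolution with cardinality. Since $\Psi_t$ is 1-Lipschitz, the minimum is attained at $S'=\emptyset$, at $S'=S\cap(B_j\times[R])$ for some $j$, or at $S'=S$. These choices give the last three entries of (4). If such a choice meets fewer blocks than its entry charges for, both the choice and the entry are at least an earlier entry. Truncation at $k$ now gives admissibility.

For part 1, each $z$ with $w_z>0$ satisfies $z/M^2\ge k/M^{t+1}\ge\Delta$. Lemma 2 therefore gives $\Psi_t(b)=\phi_t(a)$. It remains to discard the bracketed terms of (4). If $b_j\le D$, the $j$-th one is at least $|s|$. Otherwise, since $D\ge4\Delta$,

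$$a-b_j\ge(M-1)(b_j-2\Delta)\ge2D.$$

As $\Psi_t(b)\le\phi_{t-1}(b_j)+(a-b_j)/2$, the last entry of (4) is then at most the $j$-th bracket.

For part 2, we have $b_i\le D$ for $i\ne j$, so those brackets are at least $|s|$. The last entry is at least $2D+\phi_{t-1}(b_j)+|s|-a$, which is at least the $j$-th bracket. □

The programs that we obfuscate output a *summary* from which the value can be computed. This keeps their size independent of $R$.

For both kinds of gadget, the summary of $s$ is $\bot$ if $s([N]\setminus A)\ge k$ or $a\le D_0$. Otherwise, a simple gadget has summary $\sigma_{t,A}(s)=(M,t,a)$, and a split gadget has summary

$$\sigma_{t,\mathcal B}(s)=\begin{cases}\sigma_{t,A}(s)&\text{if $s$ is balanced},\\ \sigma_{t-1,B_j}(s)&\text{if }a-b_j\le2\Delta,\\ (M,t,\text{the sorted vector }b)&\text{otherwise.}\end{cases}$$

This is well defined. If the first two cases both applied, or the second applied for two indices, we would have $a\le3M\Delta\le D_0$.

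The summary $\bot$ means that the value is $\min\{k,|s|\}$. By Lemma 3, one polynomial-time algorithm recovers the value of any gadget on a set from its summary and $|s|$. The definitions also give, for every profile and every block $B\in\mathcal B$,

$$\sigma_{t,\mathcal B}(s)\ne\sigma_{t,A}(s)\ \Longrightarrow\ s\text{ is not balanced},\tag{5}$$

$$\sigma_{t,\mathcal B}(s)\ne\sigma_{t-1,B}(s)\ \Longrightarrow\ s(A\setminus B)>2\Delta\ \text{ and }\ s([N]\setminus A)<k.\tag{6}$$

### Hiding in both directions

**Lemma 4.** *Let $Q$ be a power of two with $2\le Q\le W^6$. Let $X\subseteq[N]$ have size a positive multiple of $Qk$. There are polynomial-time computable colorings $c_r$ of $X$, for $r\in\{0,1\}^W$, each with $Q$ classes of equal size, that have the following property. Given a profile $s$, one can compute in polynomial time a list containing every $r$ for which some class $C$ of $c_r$ satisfies $|s(C)-s(X)/Q|>\Delta$.*

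*Proof.* We use a Reed–Solomon code concatenated with a Hadamard code. Let $q=W^{46}$, so that $k=q^2$. Let $\eta=\Delta/N=W^{-11}$. Identify $X$ with a disjoint union of copies of $\mathbb F_q\times\mathbb F_q\times\mathbb F_2^{\log_2Q}$. Fix a surjective $\mathbb F_2$-linear map $\lambda:\mathbb F_q\to\mathbb F_2^{\log_2Q}$. Let $p_r$ be the polynomial with coefficient vector $r$, and put

$$c_r(\xi,\beta,w)=w+\lambda(\beta\,p_r(\xi)).$$

The coordinate $w$ makes the classes equal in size.

Suppose some class deviates by more than $\Delta$. Expanding its indicator in characters gives a nontrivial character $\chi$ with $|\mathbb E_{i\in X}\,s_i\chi(c_r(i))|\ge\eta$. For $\xi,z\in\mathbb F_q$, let $\hat s(\xi,z)$ be the average of $s_i\,\chi(w)\,\chi(\lambda(\beta z))$ over the elements $i$ with first coordinate $\xi$.

The functions $\beta\mapsto\chi(\lambda(\beta z))$ are distinct characters, so $\sum_z\hat s(\xi,z)^2\le1$ for each $\xi$. Thus at most $4q/\eta^2$ pairs satisfy $|\hat s(\xi,z)|\ge\eta/2$. Since $|\mathbb E_\xi\,\hat s(\xi,p_r(\xi))|\ge\eta$, the graph of $p_r$ contains at least $\eta q/2$ of these pairs. For $W>16$ we have $\eta q/2>\sqrt{4Wq/\eta^2}$. List decoding for each $\chi$ therefore finds $r$. □

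A *hiding instance* $d$ consists of $M$, a level $t\ge1$, a label "coarse" or "fine", and a permutation $\pi$ of $[N]$. It determines a simple gadget $G_d$ and split gadgets $G_{d,r}$. We describe them for the identity permutation. In general, all sets are relabeled by $\pi$.

- **Coarse.** Let $A=[kM^t]$, and apply Lemma 4 with $X=A$ and $Q=M$. Then $G_d$ is the simple gadget of level $t$ on $A$. The blocks of $G_{d,r}$ are the classes of $c_r$.
- **Fine.** Let $B=[kM^{t-1}]$ and $Q=W^6$. Let $X$ consist of the next $Q(M-1)|B|$ elements; these fit because $QkM^t\le N$. Then $G_d$ is the simple gadget of level $t-1$ on $B$. The blocks of $G_{d,r}$ are $B$ and the $M-1$ consecutive equal pieces of $c_r^{-1}(0)$.

In both cases,

$$\text{if $G_d$ and $G_{d,r}$ have different summaries at $s$, then $r$ is on the list computed from $s$.}\tag{7}$$

For a coarse instance this follows from (5). For a fine instance, (6) gives $s(c_r^{-1}(0))>2\Delta$ and $s(X)/Q\le(k+kW)/W^6\le\Delta$.

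### Certified obfuscation

The *plain circuit* $C_G$ computes the summary of a gadget $G$ in a fixed way. The *keyed circuit* $C_{d,y}$ first computes the list in (7). If a listed $r$ satisfies $\mathrm{Com}(1;r)=y$, it outputs the summary of $G_{d,r}$. Otherwise it outputs the summary of $G_d$.

By (7) and injectivity, $C_{d,y}$ computes the summary of $G_{d,r}$ when $y=\mathrm{Com}(1;r)$. It computes the summary of $G_d$ when $y$ is not of this form. Pad all plain and keyed circuits to one size, polynomial in $W$.

Call two circuits *matched* in either of the following cases:

- they are the same plain or keyed circuit;
- they are $C_{d,y}$ and $C_G$, where for some $r$ the pair $(y,G)$ equals $(\mathrm{Com}(0;r),G_d)$ or $(\mathrm{Com}(1;r),G_{d,r})$.

Matched circuits compute the summary of one and the same gadget. For a triple $(O_1,O_2,O_3)$, consider the NP statement

> two of $O_1,O_2,O_3$ are obfuscations of matched circuits.

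A witness names the two positions, the two circuits and their obfuscation coins. It includes $r$ only in the second case of the definition.

Let $\mathrm{Enc}(G)$ consist of three independent obfuscations of $C_G$ and a proof of this statement that uses positions 1 and 2. Pad it to a fixed length $\ell=\mathrm{poly}(W)$, which does not depend on $R$. A string $j\in\{0,1\}^\ell$ is *valid* if it encodes a triple with an accepted proof. By soundness, the majority output of the three circuits in a valid string is the summary of some gadget. For $j=\mathrm{Enc}(G)$, it is the summary of $G$.

**Lemma 5.** *For every hiding instance $d$ and uniform $r$, the strings $\mathrm{Enc}(G_d)$ and $\mathrm{Enc}(G_{d,r})$ are indistinguishable, even to a circuit that depends on $d$.*

*Proof.* Let $E(y)$ consist of three independent obfuscations of $C_{d,y}$ and a proof that uses positions 2 and 3. It can be sampled from $d$ and $y$ alone. Hence $E(\mathrm{Com}(0;r))$ and $E(\mathrm{Com}(1;r))$ are indistinguishable.

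Now fix $r$, and let $(y,G)$ be either pair in the definition of matched circuits. Transform $\mathrm{Enc}(G)$ into $E(y)$ in five steps:

1. Obfuscate $C_{d,y}$ instead of $C_G$ in position 3.
2. Switch the witness to positions 1 and 3, using $r$.
3. Obfuscate $C_{d,y}$ in position 2.
4. Switch the witness to positions 2 and 3.
5. Obfuscate $C_{d,y}$ in position 1.

Steps 1, 3 and 5 exchange equivalent circuits in a position that the current witness does not use. They are indistinguishable by the security of the obfuscator. Steps 2 and 4 are indistinguishable by witness indistinguishability. Security holds against non-uniform circuits, so the bounds are uniform in $d$ and $r$. Averaging over $r$ completes the proof. □

### Embedding all gadgets in one function

Let $u=NR$, and let $\mathbb F$ be the field with $u$ elements. For $j\in\{0,1\}^\ell$, let $U_j\subseteq\mathbb F^2$ be the graph of the polynomial with coefficient vector $j$. Then $|U_j|=u$, and $|U_j\cap U_{j'}|\le\ell$ for $j\neq j'$.

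**Lemma 6.** *Suppose $R\ge8\ell N^2$. For each $j$, let $g_j$ be a monotone submodular function on $U_j$ with $g_j(\emptyset)=0$ and marginals at most $1$. There is a monotone submodular function $f:2^{\mathbb F^2}\to[0,u]$ with $f(\emptyset)=0$ and*

$$g_j(S)\le f(S)\le g_j(S)+2R\qquad\text{for all }j\text{ and all }S\subseteq U_j.\tag{8}$$

*Moreover, $f(S)$ can be computed in polynomial time with oracle access to the $g_j$ for $j$ in a list of at most $2N^2$ indices. The list is computed from $S$ alone.*

*Proof.* For a set $J$ of indices, write $U(J)=\bigcup_{j\in J}U_j$. Put $P(i)=2Ri-2\ell i^2$ and define

$$\Phi(S,J)=P(|J|)+|S\setminus U(J)|+\sum_{j\in J}g_j\big(U_j\cap(S\cup U(J\setminus\{j\}))\big),$$

$$f(S)=\min\Big\{u,\ \min_{|J|\le2N^2}\Phi(S,J)\Big\}.$$

For $1\le i\le2N^2$ we have $P(i)-P(i-1)\ge R$. Each $\Phi(\cdot,J)$ is monotone, so $f$ is monotone. Clearly $f(\emptyset)=0$.

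*Submodularity.* We first show that $\Phi$ is jointly submodular in $(S,J)$ by checking its second differences.

- **Two elements.** For fixed $J$, the function $\Phi(\cdot,J)$ is submodular.
- **An element and an index.** The marginal of an element $e$ is $1$ if no $U_j$ with $j\in J$ contains $e$. It is a marginal of $g_j$ if exactly one does, and it is $0$ if several do. It is therefore non-increasing in $J$.
- **Two indices $j,j'\notin J$.** The summands of indices in $J$ contribute at most $0$, by monotonicity and submodularity. The summand of $j$, the summand of $j'$ and the term $|S\setminus U(J)|$ each contribute at most $|U_j\cap U_{j'}|\le\ell$. The term $P$ contributes $-4\ell$.

Now take two sets $S,S'$. If $f(S)=u$ or $f(S')=u$, the submodular inequality follows from monotonicity. Otherwise their minimizers $J,J'$ each have fewer than $N$ members. Then $J\cup J'$ and $J\cap J'$ are allowed in the minimum, and joint submodularity gives the inequality.

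*Proof of (8).* The upper bound uses $J=\{j\}$. For the lower bound, note that $g_j(S)\le|S|\le u$. If $j\in J$, then $\Phi(S,J)\ge g_j(S)$. If $j\notin J$, then $\Phi(S,J)\ge R|J|+|S|-\ell|J|\ge|S|$.

*Evaluation.* If $|S|\ge Nu$, every allowed $J$ has $P(|J|)\ge u$ or $|S\setminus U(J)|\ge u$. In this case $f(S)=u$.

Otherwise $|S|<N^2R$. Let $\mathcal L=\{j:|S\cap U_j|\ge R\}$. List decoding finds $\mathcal L$, since $R>\sqrt{\ell N^2R}$. Also $|\mathcal L|<2N^2$, because $2N^2$ members would cover at least $2N^2R-2\ell N^4\ge N^2R$ points of $S$.

Deleting an index $j\notin\mathcal L$ from $J$ lowers $P$ by at least $R$ and raises the rest of $\Phi$ by less than $R$. It therefore suffices to minimize the submodular function $\Phi(S,\cdot)$ over the subsets of $\mathcal L$. □

We can now prove Theorem 1.

*Proof.* Choose $R$ to be a fixed power of $W$ with $R\ge8\ell N^2$. Identify $\mathbb F$ with $[N]\times[R]$, and identify each $U_j$ with the same set through its first coordinate.

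For valid $j$, let $g_j(S)$ be $R$ times the value recovered from the majority summary. For invalid $j$, let $g_j(S)=|S|$. Lemmas 3 and 6 give a polynomial-time monotone submodular function on $u^2=W^{O(1)}$ elements. To define $f_n$, use the largest $W$ with $u^2\le n$ and add elements of zero marginal value. For the finitely many small $n$, put $f_n=0$. This family does not depend on $\kappa$.

Given $\kappa>\kappa^*$, fix $M$ and $\delta\le1/2$ such that

$$\rho:=\rho_M<\kappa':=\kappa\,\frac{1-\delta}{1+\delta}.$$

Put $L=\lfloor\log W/\log M\rfloor$. Let $H$ be a $\kappa$-concave relaxation with gap at most $\alpha\le W$. Let $\tilde H$ be the output of a circuit of size $n^c$ that $\delta$-evaluates it.

For $A\subseteq[N]$ of size $kM^t$, let $\mathbf x(j,A)$ equal $M^{-t}$ on the copy of $A\times[R]$ in $U_j$, and $0$ elsewhere. This point has total mass $kR$. Since $f_n\le u$, we have $0\le\tilde H(\mathbf x(j,A))\le2Wu$. Define

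$$v_t=\frac1R\,\mathbb E\,\tilde H(\mathbf x(j,A)),$$

where $A$ is a uniform set of size $kM^t$ and $j$ is the encoding of the simple gadget of level $t$ on $A$.

*The two ends.* At level $0$, the point $\mathbf x(j,A)$ is the indicator of a set. By (8), this set has value at least $Rk/2$, so $v_0\ge k/4$.

At level $L$, consider a set of at most $kR$ elements in the support of $\mathbf x(j,A)$. By (3) and (8), its value is at most

$$R\big(2+D_L+\phi_L(k)\big)\le3Rk\rho^L.$$

Here we used $2\le k/W$, $D_L\le k/W$ and $\rho^L\ge2^{-L}\ge1/W$. Hence $v_L\le6\alpha k\rho^L$.

*One step.* Let $1\le t\le L$. Let $j$ encode a uniform split gadget of level $t$, with partition $\mathcal B$ of $A$, and let $B$ be a uniform block of $\mathcal B$. We claim that, for large $W$,

$$\Big|\frac1R\mathbb E\,\tilde H(\mathbf x(j,A))-v_t\Big|\le1,\qquad\Big|\frac1R\mathbb E\,\tilde H(\mathbf x(j,B))-v_{t-1}\Big|\le1.\tag{9}$$

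Fix a hiding instance $d$, and let $A_d$ be the set of the simple gadget $G_d$. The map $j\mapsto\tilde H(\mathbf x(j,A_d))$ is polynomially bounded and has a polynomial-size circuit. By Lemma 5, its means under $\mathrm{Enc}(G_d)$ and $\mathrm{Enc}(G_{d,r})$ differ negligibly.

Now average over a uniform permutation $\pi$. Then $G_d$ is a uniform simple gadget. The pair $(G_{d,r},A_d)$ has the law of $(\mathcal B,A)$ in the coarse case and the law of $(\mathcal B,B)$ in the fine case. This proves (9).

Since $\mathbf x(j,A)=\frac1M\sum_{B\in\mathcal B}\mathbf x(j,B)$, approximate concavity gives

$$\mathbb E\,\tilde H(\mathbf x(j,A))\ge\kappa'\,\mathbb E\,\tilde H(\mathbf x(j,B)).$$

With (9), this yields $v_t\ge\kappa'v_{t-1}-2$.

*Conclusion.* Iterating gives $v_L\ge\kappa'^Lk/4-2L\ge\kappa'^Lk/8$. Therefore

$$\alpha\ge\tfrac1{48}(\kappa'/\rho)^L=W^{\Omega(1)}.$$

Since $n=W^{O(1)}$, the gap exceeds $n^\gamma$ for some $\gamma>0$ that does not depend on $c$. □

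## Appendix B: Proof of Theorem 2

Fix $M,\delta,L$ as in the preceding proof, and take $\ell=W$ and $R=W^{200}$. There are $2L+1$ *types* of gadget: simple ones of levels $0,\ldots,L$ and split ones of levels $1,\ldots,L$. Independently for each $j\in\{0,1\}^W$, choose a uniform type and then a uniform gadget $G_j$ of that type. Let $f$ be the function that Lemma 6 builds from this table, padded to $n$ elements.

Suppose that, for every table, some $f$-oracle circuit of size at most $2^{W/20}$ $\delta$-evaluates a $\kappa$-concave relaxation with gap at most $\alpha\le W$. Fix one such circuit for each table. It is described by $m=\lceil2^{W/10}\rceil$ bits and makes at most $m$ oracle calls.

Define $v_t$ and the expectations in (9) by choosing $j$ uniformly and conditioning on the type of $G_j$. The bounds at the two ends and the concavity inequality hold for each table separately. Only (9) needs a new proof. We remove the dependence of the circuit on $G_j$ by an argument in the spirit of presampling (Unruh, 2007).

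Choose a uniform set $I$ of $2^{W/2}$ indices, and let $j$ be uniform in $I$. Let $Y$ consist of $I$, $j$, the circuit and all gadgets with indices outside $I$. Given $I$ and the outside gadgets, the gadgets inside $I$ are independent. Their mutual informations with the circuit therefore sum to at most $m$. Hence the mutual information of $G_j$ and $Y$ is at most $m/|I|$. By Pinsker's inequality, the law of $(Y,G_j)$ is within $2^{-\Omega(W)}$ of the product law in total variation.

Evaluate the circuit at $\mathbf x(j,A)$ or $\mathbf x(j,B)$, answering oracle calls by the algorithm of Lemma 6. Return $0$ if an index in $I\setminus\{j\}$ is needed. Otherwise clip the output to $[0,2Wu]$.

The unmodified evaluation needs at most $2N^2m$ indices. Given the table, $j$ and the point, the set $I\setminus\{j\}$ is uniform. The modification therefore changes the result with probability at most $2N^2m\,2^{-W/2}=2^{-\Omega(W)}$.

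The modified evaluation uses only $Y$, the point and $m\cdot\mathrm{poly}(W)$ queries to the summary of $G_j$. Conditioning on a type multiplies the two errors above by at most $2L+1$. Thus, up to an error $2^{-\Omega(W)}$, we may compute every expectation in (9) with $G_j$ independent of $Y$.

Fix $Y$ and a hiding instance $d$. Run the modified evaluation at $\mathbf x(j,A_d)$ with $G_j=G_d$. By (7), the run with $G_j=G_{d,r}$ is identical unless $r$ lies on one of $m\cdot\mathrm{poly}(W)$ lists of polynomial length. For uniform $r\in\{0,1\}^W$, this has probability $2^{-\Omega(W)}$. Averaging over $Y$ and $\pi$ proves (9).

As before, $\alpha\ge(\kappa'/\rho)^L/48$. Choose $\gamma>0$ so small that $n^\gamma$ is below both this bound and $W/20$. Then the supposition fails for $\alpha=n^\gamma$, so some table gives the required function. □

## Appendix C: Proof of Lemma 1

We may assume that $G$ is continuously differentiable. Indeed, replace $G(\mathbf x)$ by $\mathbb E\,G(\mathbf x+\eta\zeta)$, where $\zeta$ has a smooth density with compact support in the open positive orthant. This preserves the hypotheses, and the inequality passes to the limit $\eta\to0$ by bounded convergence.

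Let $X_1,X_2,\ldots$ be independent copies of $X$. Put $S_m=X_1+\cdots+X_m$ and $g_m(a)=\mathbb E\,G(aS_m)$. Concavity in the direction $X_i$ gives

$$G(aS_m-aX_i)\le G(aS_m)-a\langle\nabla G(aS_m),X_i\rangle.$$

Average over $i\le m$ and take expectations. This gives $g_{m-1}(a)\le g_m(a)-\frac amg_m'(a)$, or equivalently

$$-\big(a^{-m}g_m(a)\big)'\ge m\,a^{-m-1}g_{m-1}(a).$$

Since $g_m$ is bounded, integration from $a$ to $\infty$ yields

$$g_m(a)\ge ma^m\int_a^\infty g_{m-1}(z)\,z^{-m-1}\,dz=\mathbb E\,g_{m-1}(a/Y_m),$$

where $Y_m$ has density $my^{m-1}$ on $[0,1]$. Iterating with independent $Y_2,\ldots,Y_m$ gives

$$\mathbb E\,G(S_m/m)\ge\mathbb E\,g_1(1/V_m),\qquad V_m=mY_2\cdots Y_m.\tag{10}$$

For each positive integer $r$,

$$\mathbb EV_m^r=m^r\prod_{i=2}^m\frac i{i+r}=\frac{m^r\,m!\,(r+1)!}{(m+r)!}\longrightarrow(r+1)!=\mathbb EV^r.$$

The law of $V$ is determined by its moments, so $V_m\to V$ in distribution. The right side of (10) therefore tends to $\mathbb E\,G(X/V)$. The left side tends to $G(\mathbb EX)$ by the law of large numbers. □

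## Appendix D: Proof of Theorem 3

Let $G(\mathbf x)=F_m(\mathbf x\wedge\mathbf 1)$ on $\mathbb R^n_{\ge0}$. Its right derivative in a direction $\mathbf v\ge0$ is

$$\sum_iv_i\,\mathbb 1[x_i<1]\,\partial_iF_m(\mathbf x\wedge\mathbf 1).$$

This is non-negative and non-increasing in $\mathbf x$. Hence $G$ is monotone and satisfies the hypotheses of Lemma 1.

Put $p=1-\nu$. For $B\ge3$, let $w(z)=\big(1-(z-B)^2/B^2\big)_+$, which is supported on $[0,2B]$. Define

$$H(\mathbf x)=c_B\int_{\mathbb R}G(e^z\mathbf x)\,e^{-pz}w(z)\,dz,$$

where $c_B$ makes $c_Be^{-pz}w(z)$ a probability density. This has the form stated in the theorem, with $T=e^{2B}$.

**Gap.** For $t\ge1$ we have $G(t\mathbf 1_S)=f(S)$, so $H$ is an extension. Monotonicity and concavity along rays give $G(\mathbf x)\le G(t\mathbf x)\le tG(\mathbf x)$. Hence $F_m\le H\le TF_m$, and pipage rounding bounds the gap by $T$.

**Concavity.** Apply Lemma 1 to $e^zX$ and shift $z$ by $\ln V$. This gives

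$$H(\mathbb EX)\ge c_B\int_{\mathbb R}\mathbb E\,G(e^zX)\;e^{-pz}\;\mathbb E\big[V^{-p}w(z+\ln V)\big]\,dz.\tag{11}$$

The last expectation equals $\kappa^*\,\mathbb E\,w(z+\xi)$, where $e^\xi$ has density $v^\nu e^{-v}/\Gamma(1+\nu)$. Since $1+\nu$ minimizes $\Gamma$,

$$\mathbb E\xi=\Gamma'(1+\nu)/\Gamma(1+\nu)=0.$$

Let $\tau=\mathbb E\xi^2<\infty$. Let $c_0>0$ be the smaller of $\Pr[\xi\in[1,2]]$ and $\Pr[\xi\in[-2,-1]]$. For $z\in[0,2B]$ we have

$$\mathbb E\,w(z+\xi)\ge w(z)-\tau/B^2,\qquad\mathbb E\,w(z+\xi)\ge c_0/B.$$

The first bound follows by dropping the positive part in $w$. The second holds because $z+\xi\in[1,2B-1]$ with probability at least $c_0$, and $w\ge1/B$ on that interval. Together they give

$$w(z)\le\Big(1+\frac{\tau}{c_0B}\Big)\,\mathbb E\,w(z+\xi).$$

This also holds outside $[0,2B]$, where $w(z)=0$. By (11), $H$ is $\kappa^*/(1+\tau/(c_0B))$-concave. It is therefore $\kappa$-concave for some $B=O(1/(\kappa^*-\kappa))$.

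**Evaluation.** Draw $t\sim\mu$ and put $\mathbf y=t\mathbf x\wedge\mathbf 1$. Draw a set $S$ that contains each $i$ independently with probability $y_i$. With $S_{<i}=S\cap\{1,\ldots,i-1\}$, define

$$Y=\sum_iy_i\big(f(S_{<i}\cup\{i\})-f(S_{<i})\big).$$

Telescoping shows that $\mathbb EY=H(\mathbf x)$. Since $x_if(\{i\})\le F_m(\mathbf x)\le H(\mathbf x)$ for each $i$, we have $0\le Y\le Tn\,H(\mathbf x)$. Thus $\operatorname{Var}Y\le Tn\,H(\mathbf x)^2$.

By Chebyshev's inequality, the mean of $O(Tn/\delta^2)$ samples has relative error at most $\delta/2$ with probability at least $2/3$. Each sample uses $O(n)$ value queries. Finally, drawing $t$ only to relative precision $\delta/10$ changes the mean by a relative amount of at most $\delta/5$, so finite precision suffices. □
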